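# The Width of an Isthmus: Sharp Precision and Recall Guarantees for One-Step Flows with a Trained Output Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for one-step flows are useful when the network fits the flow map. We ask what the time sampler guarantees when it does not. We study the unweighted stop-gradient MeanFlow loss and networks that are stationary under time-independent corrections of their own output, with a residual of any size. Suppose that the start times of the jumps that land on the data have a density of bounded variation, with end values $a,b$ and total decrease $D$. Then the one-step law $\mu$ and the data law $p$ satisfy

$$a\,\mu(A)\le b\,p(A)+D\qquad\text{for every event }A.$$

For a Gaussian source and Gaussian-smoothed bounded data, this is the only constraint. Such networks realize a dense set of the laws that obey it, and a dense set of all laws if the sampler has no such density. Hence a positive rising density guarantees precision, a positive falling density guarantees recall, and only the uniform density forces $\mu=p$.

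The same set describes training. We construct a finite output layer, trained by projected SGD on the same loss. For every sufficiently slowly changing backbone with fourth-moment bounds and a bounded output density, most iterates obey the inequality to a prescribed accuracy. For unimodal densities, no smaller closed set of laws has this property. We give no polynomial bound on the size of the layer.

## 1 Introduction

Consistency models [1] and mean flows [2] turn noise into a sample with one network evaluation. They are trained on jumps between pairs of times, which a time sampler chooses. When such a model samples a posterior, what matters is the law of its output. It should omit no plausible reconstruction and invent no implausible one.

Yang et al. [3] found that this law depends strongly on the time sampler. They spread a small share of the pairs uniformly over the *landing edge*, the jumps that end on the data, and call these pairs an *isthmus*. They bound the one-step error by the residual of the mean-flow identity on this edge. The bound applies to every sampler that *bridges* the edge, including every density bounded away from zero. They note that it does not establish calibration, which they test empirically.

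Their measurements suggest that more than coverage is involved. With the isthmus, calibration is $0.96$, although one-step and multi-step samples have a correlation of only $0.93$. Keeping extra pairs near the one-step corner lowers calibration from $0.95$ to $0.80$, although the edge stays bridged. Existing theory says little here, because it controls the law by controlling the distance to the true flow map [3–8].

We determine which one-step laws a sampler allows when the residual is not small. The answer depends on the variation of its density along the edge. Where the density rises, the network's intermediate predictions can stand in for its one-step samples, so modes can be dropped. Where it falls, they can stand in for the data, so modes can be invented.

Our contributions are as follows.

- **Classification.** For every time sampler, we identify the closure of the set of one-step laws of networks that are stationary under output corrections (Thm. 1). The inclusion holds for all data with finite second moments. The converse holds for a Gaussian source and Gaussian-smoothed bounded data. For such data a guarantee exists exactly when the isthmus has positive *width*, which bridging does not imply.
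- **Sharp error bound.** For these networks, and in $W_1$, the constant $C_\pi$ of [3] can be replaced by $C_\pi-1/m$, where $m$ is the mass on the edge. This constant is optimal (Thm. 2).
- **Training.** For every edge density of bounded variation, SGD on a suitable finite output layer approximately attains the guarantee, under moment, density and drift bounds on the backbone (Thm. 3). Neither stationarity nor approximation of the flow map is assumed. For unimodal densities and the data of the converse, a dense set of the allowed laws are limits of this training with a suitable frozen backbone (Thm. 4).

## 2 Related work

**Guarantees for flow maps.** Boffi et al. [4] bound the Wasserstein error by the residual, and Yang et al. [3] weight this bound by the sampler. In function space, the true flow map is the only stationary point of the stop-gradient update [5], and the gradient flow converges to it for positive, locally Lipschitz sampling densities [6]. There the sampler affects the speed and not the limit. Finite-sample bounds are known for classes that approximate the flow map [7, 8].

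**Conservation and transport.** That a uniform density conserves the law is the easy case of our analysis. It is related to the preservation of marginals in flow matching [9] and to conservation laws of variational approximations [10]. Our layer adapts the convex-potential fields of Optimal Flow Matching [11], which for uniform times and no backbone relates the flow-matching loss to the Kantorovich dual. We allow a backbone and nonuniform times, for which the objective need not be convex. Precision and recall are meant in the sense of Sajjadi et al. [12].

## 3 Analysis

### 3.1 Jumps on the landing edge

We use the conventions of [3] and fix the condition, if there is one. The source $x_0\sim q$ and the data $x_1\sim p$ are independent vectors in $\mathbb R^d$ with finite second moments. Put $z_r=(1-r)x_0+rx_1$, $v_c=x_1-x_0$ and $v(z,r)=\mathbb E[v_c\mid z_r=z]$. The flow of $v$ is $\Phi_{r\to t}$. We write $\nu(f)=\int f\,d\nu$.

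A network $u(z,r,t)$ jumps to $X=z+(t-r)u$. It is trained on

$$\tfrac12|u-\operatorname{sg}T|^2,\qquad T=v_c+(t-r)(\partial_zu\,v_c+\partial_ru),$$

where $\operatorname{sg}$ stops the gradient and $(r,t)$ is drawn from a sampler $\pi$. Let $\pi_1$ be the restriction of $\pi$ to the landing edge $t=1$. It is a finite measure on $[0,1]$. Loss weights that depend only on time can be absorbed into $\pi$. Weights that depend on the residual are not covered.

On the edge, let $X_r=X(z_r,r,1)$ have law $\mu_r$. This path runs from the one-step sample $\hat x=X_0$, with law $\mu=\mu_0$, to the data point $X_1=x_1$. Throughout, $u(\cdot,\cdot,1)$ is $C^1$ and $\sup_r|\dot X_r|\in L^2$. The chain rule gives

$$u-T=-\dot X_r. \tag{1}$$

The residual is $R=\mathbb E[u-T\mid z_r,r,t]$. If $\pi_1$ has a density $\omega$, the bound of [3] reads

$$W_2^2(\mu,p)\le C_\pi\|R\|^2,\qquad C_\pi=\int_0^1\frac{dr}{\omega(r)},\qquad \|R\|^2=\int_0^1\omega\,\mathbb E|R|^2dr. \tag{2}$$

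The edge is *bridged* if $C_\pi<\infty$. Adding mass keeps it bridged.

### 3.2 Corrections of the output

Add $\epsilon\nabla f(X)$ to $u$ on the edge. This correction reads only the network's own prediction. By (1), the derivative of the stop-gradient loss at $\epsilon=0$ is

$$P(f)=-\int\mathbb E\langle\nabla f(X_r),\dot X_r\rangle\,\pi_1(dr)=-\int\frac{d}{dr}\mu_r(f)\,\pi_1(dr). \tag{3}$$

**Definition 1.** A network is *balanced* if $P(f)=0$ for all $f\in C_c^\infty(\mathbb R^d)$.

Balance is much weaker than $R=0$. It asks that $R$ be orthogonal to certain functions of the output, and not to all functions of $(z,r)$. For a parametric model with mean update $g$, Cauchy–Schwarz gives, for every parameter direction $\xi$,

$$|P(f)|\le|\langle\xi,g\rangle|+\|\partial_\xi u-\mathbf 1_{t=1}\nabla f(X)\|_\pi\,\|R\|_\pi,$$

with $L^2$ norms over all training examples. So a stationary point is balanced whenever the tangent space approximates these corrections.

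Suppose now that $\omega$ has bounded variation (BV). Let $a=\omega(0+)$ and $b=\omega(1-)$. Write $d\omega=d\omega^+-d\omega^-$ on $(0,1)$, with total increase $U$ and total decrease $D$. Then $a+U=b+D$. All proofs are in the supplementary material.

**Lemma 1.** *Let $\omega$ be BV. If $f$ is $C^1$ and $\nabla f$ grows at most linearly, then $P(f)=\sigma(f)$, where*

$$\sigma=a\mu-bp+\int_{(0,1)}\mu_r\,d\omega(r). \tag{4}$$

*This signed measure has total mass zero, and every Borel $f$ with values in $[0,1]$ satisfies*

$$a\mu(f)\le bp(f)+D+\sigma(f). \tag{5}$$

### 3.3 The laws that a sampler allows

**Definition 2.** If $\pi_1$ has a BV density, its *width* is $a-D$, and

$$\mathcal M=\{\mu:\ a\mu(A)\le bp(A)+D\ \text{ for all Borel }A\}.$$

For any other $\pi_1$, let $\mathcal M$ be the set of all probability laws.

We call the data *smoothed* if $q=N(0,I)$ and $p$ is a compactly supported law convolved with $N(0,s^2I)$ for some $s>0$.

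**Theorem 1 (Classification).** *Let $\pi$ be any time sampler.*

*(i) The one-step law of every balanced network lies in $\mathcal M$.*

*(ii) For smoothed data, the one-step laws of balanced networks are weakly dense in $\mathcal M$.*

The inequality says that the measures $a\mu$ and $bp$ overlap in mass at least $a-D$. If $\omega$ first falls and then rises, then $a-D=\inf\omega$ is the narrowest point of the isthmus. In general every descent is subtracted, even one that follows a rise.

**Corollary 1.** *Let the data be smoothed. In (i) and (ii), let $\omega$ be BV with $a,b>0$.*

*(i) Precision. If $\omega$ is nondecreasing, then $\mathcal M=\{\mu:\mu\le(b/a)\,p\}$.*

*(ii) Recall. If $\omega$ is nonincreasing, then $\mathcal M=\{\mu:\mu\ge(b/a)\,p\}$.*

*(iii) $\mathcal M=\{p\}$ if and only if $\pi_1$ is a positive multiple of Lebesgue measure.*

*(iv) $\mathcal M$ excludes some law if and only if $\pi_1$ has a BV density of positive width.*

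In case (i), an event that is rare under the data is rare under the samples, but a fraction $1-a/b$ of the data can be omitted. In case (ii), every mode is represented, but a fraction $1-b/a$ of the samples can be arbitrary. Yang et al. [3] choose the uniform density in part because it minimizes a constant. By (iii), it is the only choice under which balance determines the law.

The networks in Thm. 1(ii) are the true flow followed by a map $G_r$ that varies along the edge. Their residual is not zero, but its contributions to (3) cancel. The theorem describes what the sampler and balance guarantee together. A model that is stationary in further directions, such as corrections that depend on $r$, can obey further constraints.

### 3.4 Error bound

If the residual is also known, balance improves the constant in (2).

**Theorem 2.** *Let $\pi_1$ have a density $\omega$ with mass $m$ and $C_\pi<\infty$. Every balanced network satisfies*

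$$W_1^2(\mu,p)\le\Big(C_\pi-\frac1m\Big)\|R\|^2.$$

*For each such $\omega$ and all smoothed data, no smaller constant is valid.*

The number $1/m$ is the least value of $C_\pi$ at mass $m$. Thus only the excess over the uniform sampler contributes to the error.

## 4 Training an Output Layer

We now remove the assumption of balance. Let $u_\theta$ be any network, called the *backbone*, and let $Y_r=z_r+(1-r)u_\theta(z_r,r,1)$ be its prediction. Let $\mathcal K_\Lambda$ be the set of convex functions $h$ with $h(0)=0$ whose subgradients at $x$ have norm at most $\Lambda+|x|$.

**Definition 3.** A *layer* consists of numbers $\alpha\in(0,1)$ and $\Lambda>0$ and of $C^2$ functions $h_0,\dots,h_n\in\mathcal K_\Lambda$, with $h_0=(1-\alpha)|x|^2/2$. For weights $w$ in the probability simplex, put $h_w=\sum_jw_jh_j$ and $\varphi_w=h_0-h_w$. On the landing edge, the model is

$$u=u_\theta+\nabla\varphi_w(\operatorname{sg}X),\qquad X=Y+(1-r)\nabla\varphi_w(X). \tag{6}$$

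Off the edge, $u=u_\theta$.

The second equation is the optimality condition of a strongly convex problem, so it has a unique solution. A sample costs one backbone evaluation and one such solve. At the vertex $w=e_0$, the layer is the identity. The target $T$ uses the full derivative of $u$ in $(z,r)$, and the inner stop-gradient affects only the parameter gradient.

With a fresh example at each step, projected SGD on the unchanged loss is

$$w_{k+1}=\operatorname{Proj}(w_k-\eta\hat g_k),\qquad(\hat g_k)_j=-\mathbf 1_{t=1}\langle\nabla h_j(X),u-T\rangle. \tag{7}$$

**Proposition 1.** *Let $\omega$ be BV. Put $Q_1=\varphi_w$ and, for $r<1$,*

$$Q_r(Y)=\max_x\Big[\varphi_w(x)-\frac{|x-Y|^2}{2(1-r)}\Big].$$

*The mean of $\hat g$ has coordinates $-\sigma(h_j)$ and is the gradient of*

$$L(w)=a\,\mathbb EQ_0(Y_0)-b\,\mathbb EQ_1(x_1)+\int\mathbb EQ_r(Y_r)\,d\omega(r).$$

When $\omega$ decreases somewhere, $L$ is a difference of convex functions. Moreover, a stationary point on the boundary of the simplex need not be balanced. The guarantee survives both difficulties.

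The backbone at step $k$ may be any function of the earlier examples, provided that the following conditions hold almost surely. Norms are taken over a fresh pair $(x_0,x_1)$.

- **(A)** $\big\|\sup_r(|Y_r^k|+|\dot Y_r^k|)\big\|_{L^4}\le K$, and $Y_0^k$ has a density bounded by $K$.
- **(B)** $\sup_r\|Y_r^{k+1}-Y_r^k\|_{L^2}\le\delta$.

Let $\mu^k$ be the one-step law of the whole model at step $k$, and let $A^\varepsilon$ be the open $\varepsilon$-neighborhood of $A$.

**Theorem 3 (Training attains the guarantee).** *Let $\omega$ be BV, $K<\infty$ and $\varepsilon\in(0,1)$. There are a layer and a constant $C$, depending only on $d,\omega,K,\varepsilon$, with the following property. Take any source, data and backbones that satisfy (A) and (B). Run (7) for $N$ steps from any $w_0$, with $\eta=(\delta+1/N)^{1/2}$. Then*

$$a\,\mu^k(A)\le b\,p(A^\varepsilon)+D+a\varepsilon\qquad\text{for all Borel }A \tag{8}$$

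*holds at all but an expected fraction $C\eta$ of the steps.*

The data need no density, and the backbone need not resemble the flow map. For the uniform isthmus, (8) says that $\mu^k$ is within Prokhorov distance $\varepsilon$ of $p$.

The proof raises $h_w$ near $A$ and takes a convex envelope. The envelope can erase this change at intermediate predictions and at data points. At most one-step samples it cannot, because $Y_0$ has a density and a convex function has few near-kinks. Any violation of (8) therefore yields a feasible descent direction. This is a quantitative form of Gangbo's perturbation argument in optimal transport [13].

The wrong laws in $\mathcal M$ could still be unstable equilibria that training avoids. They are not. Call $\omega$ *unimodal* if it is nondecreasing before some $r_*\in[0,1]$ and nonincreasing after it. This includes monotone densities and strips.

**Theorem 4 (Training attains no more).** *Let $\omega$ be bounded, unimodal and of positive mass, and let the data be smoothed. For each $\mu$ in a weakly dense subset of $\mathcal M$, there is a frozen backbone, satisfying (A) for some $K$, with the following property. For every layer and every $w_0$, the iteration (7) with $\eta=N^{-1/2}$ gives*

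$$\frac1N\sum_{k<N}\mathbb E\,W_2^2(\mu^k,\mu)\longrightarrow0\qquad(N\to\infty).$$

## 5 Examples

**Samplers.** The guarantee can be read from the sampler before training.

| Pairs on the landing edge | Bridged | Allowed laws $\mathcal M$ |
|---|---|---|
| none, or the corner $r=0$ alone | no | all |
| strip $[0,l]$ with $l<1$ | no | all |
| uniform | yes | $\mu=p$ |
| $\omega\propto1+r$ | yes | $\mu\le2p$ |
| $\omega\propto2-r$ | yes | $\mu\ge p/2$ |
| uniform and strip $[0,0.3]$, equal shares | yes | $\mu\ge3p/13$ |
| uniform and any atom at the corner | yes | all |
| $\omega\propto1+4r(1-r)$ | yes | all |

Adding pairs near the corner can only lower $C_\pi$, yet it can weaken or remove the guarantee. The density in the last row varies by only a factor of two, and its width is zero.

**Contraction on a strip.** Wrong laws also arise with a trivial backbone. Let $d=1$, $q=N(0,1)$, $p=N(0,s^2)$ and $u_\theta=0$. Use (6) with $\varphi(x)=(1-\gamma)x^2/2$ and $\gamma>0$, so that $X_r=z_r/(r+(1-r)\gamma)$. For the strip $[0,l]$, balance means $\mu_0=\mu_l$ by (4). Both laws are centered Gaussians, and equating their variances gives

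$$\frac{\operatorname{sd}(\hat x)}{s}=\sqrt{1+\kappa^2}-\kappa,\qquad\kappa=\frac{1-l}{ls}.$$

The spread rises from total collapse to the correct value as the strip grows, and data of smaller variance contract more. Yang et al. [3] observe the same dependence on length, although their experiments lie outside our hypotheses.

## 6 Conclusion

For networks that are stationary under output corrections, a sampler with a BV edge density constrains the one-step law through three numbers: its two end values and its total decrease. For smoothed data there is no other constraint. Under moment, density and drift bounds, a trained output layer attains this guarantee without any assumption that the flow map is learned, and for unimodal densities it can do no better.

The layer of Thm. 3 comes from a covering argument and serves one condition. Efficient layers, layers shared across a continuum of conditions, and adaptive loss weights remain open.

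## Supplementary material

### S1 Proofs of Lemma 1 and Theorem 1(i)

Since $X_1$ and $\sup_r|\dot X_r|$ are in $L^2$, so is $\sup_r|X_r|$. By dominated convergence, $F(r)=\mu_r(f)$ is $C^1$ and (3) holds. Integration by parts gives

$$P(f)=-\int_0^1\omega F'\,dr=aF(0)-bF(1)+\int F\,d\omega=\sigma(f).$$

The mass of $\sigma$ is $a-b+U-D=0$. If $0\le f\le1$, then $\int\mu_r(f)\,d\omega\ge-D$, which is (5).

For a balanced network, $\sigma$ annihilates $C_c^\infty$, so $\sigma=0$. Taking $f=\mathbf 1_A$ in (5) proves Thm. 1(i). Without a BV density there is nothing to prove. ∎

### S2 Proofs of Theorem 1(ii) and Corollary 1

We first realize paths of laws by networks, using Moser's construction [14].

**Lemma S1.** *Let the data be smoothed. Let $\mu_r=p+\sum_ic_i(r)\psi_i$ be a finite sum that is positive for all $r\in[0,1]$. Suppose that each $\psi_i\in C_c^\infty$ has integral zero, and that each $c_i$ is smooth with $c_i(1)=0$. Then there is a smooth network with $X_r\sim\mu_r$. Used as a backbone, it satisfies (A) for some $K$.*

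*Proof.* Write $x_1=\zeta+sn$ with $\zeta$ bounded and $n$ an independent standard Gaussian. Put $s_r^2=(1-r)^2+r^2s^2>0$. Then

$$v(z,r)=\frac{\dot s_r}{s_r}z+\Big(1-\frac{r\dot s_r}{s_r}\Big)\mathbb E[\zeta\mid z_r=z].$$

The conditional mean is smooth, with bounded Jacobian $r\operatorname{Cov}(\zeta\mid z_r=z)/s_r^2$. Hence $\Phi_{r\to1}$ is smooth, has a bounded Jacobian and sends the law of $z_r$ to $p$.

By the compactly supported Poincaré lemma, $\psi_i=\operatorname{div}J_i$ for some $J_i\in C_c^\infty$. The smooth, compactly supported field

$$\beta_r=-\frac{1}{\mu_r}\sum_ic_i'(r)J_i \tag{S1}$$

satisfies $\partial_r\mu_r+\operatorname{div}(\mu_r\beta_r)=0$. Its flow $G_r$, started from $G_1=\mathrm{id}$, therefore sends $p$ to $\mu_r$.

Put $X(z,r,1)=G_r(\Phi_{r\to1}(z))$. This map is smooth and equals $z$ at $r=1$, so $u=(X-z)/(1-r)$ is smooth. We have

$$\dot X_r=\beta_r(X_r)+\partial G_r\,\partial_z\Phi_{r\to1}\,(v_c-v).$$

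Thus $R=-\beta_r(X_r)$ and $|\dot X_r|\le C(1+|x_0|+|x_1|)$. The density $\mu_0$ is bounded, so (A) holds. ∎

Call a probability density *regular* if it is smooth, positive and equal to $p$ outside a compact set.

**Lemma S2.** *There are affine maps $\mathcal S_\rho$ from probability laws to regular densities such that $\mathcal S_\rho p=p$ and $\mathcal S_\rho\nu\to\nu$ weakly as $\rho\to\infty$.*

*Proof.* Take a finite smooth partition of unity $\chi_0,\chi_1,\dots$ with nonzero members. Choose it so that $\chi_0$ vanishes on the ball of radius $\rho>1$ and the other members have supports of diameter at most $1/\rho$. Put

$$\mathcal S\nu=\chi_0p+\sum_{j\ge1}\Big[(1-p(\chi_0))\frac{\nu(\chi_j)}{p(\chi_j)}+\nu(\chi_0)\Big]\chi_jp.$$

This density has mass one and equals $p$ outside a compact set, and $\mathcal Sp=p$. It is obtained from $\nu$ by moving all but a mass $p(\chi_0)+\nu(\chi_0)$ by at most $1/\rho$. Set $\mathcal S_\rho\nu=(1-1/\rho)\mathcal S\nu+p/\rho$. ∎

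**Case 1: $\omega$ is a positive constant.** Then $\mathcal M=\{p\}$, and the true flow is balanced.

**Case 2: $\pi_1$ is zero or has no BV density.** We claim that there are smooth functions $\kappa$ on $[0,1]$, vanishing at both ends and arbitrarily small in sup norm, with

$$\int\kappa'\,d\pi_1=\pi_1([0,1]).$$

For $\pi_1=0$, take $\kappa=0$. Otherwise it suffices to show that $\kappa\mapsto\int\kappa'd\pi_1$ is unbounded in sup norm. If it were bounded, the Riesz theorem would give a finite signed measure $\nu$ on $(0,1)$ with

$$\int\kappa'd\pi_1=-\int\kappa\,d\nu=\int_0^1\kappa'(r)\,\nu((0,r])\,dr.$$

Every smooth function of integral zero is such a $\kappa'$. So $\pi_1$ would have the BV density $\nu((0,r])+\text{const}$, a contradiction.

Now let $\mu$ be regular. Put $V=1-r+\kappa$ and $\mu_r=p+V(r)(\mu-p)$. This path starts at $\mu$ and is positive when $\kappa$ is small. By (3), the network of Lemma S1 has

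$$P(f)=-(\mu-p)(f)\int V'd\pi_1=0.$$

Regular laws are dense by Lemma S2.

**Case 3: $\omega$ is BV and not constant.** Let $\mu\in\mathcal M$. The positive part $(a\mu-bp)_+$ has some mass $D_0\le D$, and the negative part has mass $D_0+U-D$. Define probability laws $\nu_\pm$ by

$$D\nu_-=(a\mu-bp)_++(D-D_0)p,\qquad U\nu_+=(a\mu-bp)_-+(D-D_0)p.$$

If $D$ or $U$ is zero, take the corresponding law to be $p$. Then

$$a\mu+U\nu_+=bp+D\nu_-. \tag{S2}$$

Both sides have the same mass, so the affine map $\mathcal S_\rho$ preserves (S2). It therefore suffices to realize $\mu$ when $\mu$ and $\nu_\pm$ are regular and satisfy (S2).

Choose smooth cutoffs $c_0,c_1$ with values in $[0,1]$ and $c_0(0)=c_1(1)=1$, supported in disjoint neighborhoods of $0$ and $1$. Choose a smooth $\chi$ with values in $[0,1]$ that approximates, in $L^1(|d\omega|)$, the indicator of the positive set of a Hahn decomposition of $d\omega$. Put

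$$c_+=(1-c_0-c_1)\chi,\qquad c_-=(1-c_0-c_1)(1-\chi),\qquad m_i=\int c_i\,d\omega.$$

The measure $|d\omega|$ is finite and lives on the open interval. As the neighborhoods shrink and the approximation improves,

$$(m_0,m_1,m_+,m_-)\to(0,0,U,-D).$$

Also $\sum_im_i=b-a$ exactly.

Suppose $U>0$. Keep $\tilde\nu_-=\nu_-$ and define $\tilde\nu_+$ by

$$(a+m_0)\mu+(m_1-b)p+m_+\tilde\nu_++m_-\tilde\nu_-=0. \tag{S3}$$

The coefficients sum to zero. Hence $\tilde\nu_+$ is smooth, has mass one and equals $p$ outside a fixed compact set. By (S2) it converges uniformly to $\nu_+$, so it is eventually positive. If $U=0$, then $D>0$, and we instead keep $\tilde\nu_+=\nu_+$ and solve (S3) for $\tilde\nu_-$.

Apply Lemma S1 to

$$\mu_r=c_0\mu+c_1p+c_+\tilde\nu_++c_-\tilde\nu_-.$$

The one-step law is $\mu$, and $\sigma$ is the left side of (S3). So the network is balanced. ∎

**Proof of Corollary 1.** In (i), $D=0$. In (ii), $D=a-b$, and we apply the defining inequality to complements.

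For (iv), the inequality is void if $a\le D$, and a point mass violates it if $a>D$.

For (iii), it remains to find $\mu\ne p$ in $\mathcal M$ when $\omega$ is BV and not constant. Split $\mathbb R^d$ into two sets of $p$-measure $1/2$, and let $\mu=(1\pm\epsilon)p$ on them. The mass of $(a\mu-bp)_+$ is

$$\tfrac12(a-b+a\epsilon)_++\tfrac12(a-b-a\epsilon)_+.$$

If $a\ne b$, this equals $(a-b)_+\le D$ for small $\epsilon$. If $a=b$, then $D=U>0$, and the mass is $a\epsilon/2\le D$ for small $\epsilon$. ∎

### S3 Proof of Theorem 2

Let $f$ be smooth with $|\nabla f|\le1$. Multiplying by cutoffs and using dominated convergence gives $P(f)=0$. Thus $F(r)=\mu_r(f)$ satisfies $\int\omega F'=0$. Since $X_r$ is a function of $z_r$, we also have $|F'(r)|^2\le\mathbb E|R|^2$. Therefore

$$|F(1)-F(0)|^2=\Big|\int_0^1\Big(1-\frac\omega m\Big)F'\,dr\Big|^2\le\|R\|^2\int_0^1\frac{(1-\omega/m)^2}{\omega}\,dr=\Big(C_\pi-\frac1m\Big)\|R\|^2.$$

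Kantorovich duality gives the bound.

For sharpness we may assume $C_\pi>1/m$. Take a smooth $V$ with $V(1)=0$ and $\int\omega V'=0$. Take a compactly supported smooth cutoff $0\le\chi\le1$ and a unit vector $e$, and put $J=\chi p\,e$. For small $\epsilon>0$, Lemma S1 realizes $\mu_r=p+\epsilon V(r)\operatorname{div}J$. The network is balanced by (3). Comparing means, and using (S1) with this $J$, we get

$$W_1(\mu,p)\ge\epsilon|V(0)|\,p(\chi),\qquad\|R\|^2\le\epsilon^2(1+O(\epsilon))\int\omega V'^2.$$

Let $\epsilon\to0$ and then $\chi\uparrow1$. Any valid constant is thus at least $(\int V')^2/\int\omega V'^2$.

The function $1/\omega-1/m$ lies in $L^2(\omega)$ and has $\omega$-integral zero, so admissible $V'$ approximate it in that space. The functional $\int V'$ is continuous there because $C_\pi<\infty$. The ratio tends to $C_\pi-1/m$. ∎

### S4 Proof of Proposition 1 and basic estimates

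Put $\alpha_r=r+(1-r)\alpha\ge\alpha$. Equation (6) reads

$$\alpha_rX+(1-r)\nabla h_w(X)=Y.$$

By convexity, $\langle\nabla h_w(X),X\rangle\ge\langle\nabla h_w(0),X\rangle\ge-\Lambda|X|$. Hence

$$|X|\le(|Y|+\Lambda)/\alpha_r. \tag{S4}$$

Let $H=I-(1-r)\nabla^2\varphi_w(X)\succeq\alpha I$. As a function of $(Y,r,w)$, the solution is $C^1$, with

$$\partial_YX=H^{-1},\qquad\partial_rX=-H^{-1}\nabla\varphi_w(X),\qquad\partial_{w_j}X=-(1-r)H^{-1}\nabla h_j(X). \tag{S5}$$

In particular $|\dot X_r|\le C(1+|Y_r|+|\dot Y_r|)$, so Lemma 1 applies to the whole model. It gives $\mathbb E\hat g_j=-P(h_j)=-\sigma(h_j)$.

The maximizer in $Q_r$ is $X$. By the envelope theorem, $\partial_{w_j}Q_r=-h_j(X)$ and $\nabla_YQ_r=\nabla\varphi_w(X)$. Differentiating under the expectation, which (S4) permits, gives $\partial_{w_j}L=-\sigma(h_j)$. ∎

Under (A) and (B), let $L_k$ be the loss for the $k$-th backbone. The functions $h_j$ and $Q_r$ grow at most quadratically, and their gradients at most linearly. By (S4), (S5) and Cauchy–Schwarz, there is a constant $M\ge1$, depending only on the layer, $\omega$ and $K$, such that on the simplex

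$$|L_k|\le M,\qquad\operatorname{Lip}(\nabla L_k)\le M,\qquad|L_{k+1}-L_k|\le M\delta,\qquad\mathbb E_k|\hat g_k|^2\le M^2. \tag{S6}$$

Here $\mathbb E_k$ conditions on the earlier examples.

### S5 Proof of Theorem 3

If $a=0$, then (8) is trivial, so assume $a>0$. For a convex function $g$, define the approximate subdifferential

$$\partial_\lambda g(y)=\{x:\ g(y')\ge g(y)+\langle x,y'-y\rangle-\lambda\ \text{ for all }y'\}.$$

**Lemma S3.** *If $g$ is convex and $B$-Lipschitz, then*

$$\int_{[-\Lambda,\Lambda]^d}\operatorname{diam}\partial_\lambda g(y)\,dy\le d\,(2\Lambda)^{d-1}(2B+4\Lambda)\sqrt\lambda.$$

*Proof.* Let $\Delta_i(y)\ge0$ be the centered second difference of $g$ in coordinate $i$, with step $\sqrt\lambda$. For $x,x'\in\partial_\lambda g(y)$, the definition gives $|x_i-x_i'|\le(\Delta_i(y)+2\lambda)/\sqrt\lambda$. Along a line in direction $i$, the integral of $\Delta_i$ is $\lambda$ times the total increase of the slope of $g$. This is at most $2B\lambda$. Integrate over the cube and sum over $i$. ∎

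For fixed weights and a backbone satisfying (A), write $h=h_w$ and define the gap

$$\Gamma=\sup_{h'\in\mathcal K_\Lambda}\sigma(h'-h).$$

**Step 1: constants.** By (A) and Chebyshev's inequality, we can choose $\rho$ and $\Lambda$ such that

$$b\,\mathbb P(|x_1|>\rho)\le a\varepsilon/8,\qquad\mathbb P(|Y_0|>\Lambda-1)\le\varepsilon/8.$$

By Lemma S3 and the density bound, we can choose $\lambda\in(0,1)$ such that every convex $(\rho+1)$-Lipschitz function $g$ satisfies

$$\mathbb P\big(|Y_0|\le\Lambda,\ \operatorname{diam}\partial_{2\lambda}g(Y_0)\ge\varepsilon\big)\le\varepsilon/8.$$

Put $\tau=\lambda/(2\rho+2)$ and $\gamma=\min(1,a\lambda\varepsilon/2)$. These numbers depend only on $d,\omega,K,\varepsilon$.

**Step 2: the choice of $\alpha$.** The function $\bar h=\Lambda|x|+|x|^2/2$ lies in $\mathcal K_\Lambda$. Since $-\Lambda|x|\le h\le\bar h$, we have

$$0\le\bar h-h\le2\Lambda^2+|x|^2.$$

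At the one-step sample, $\nabla h(\hat x)=Y_0-\alpha\hat x$. Hence $h(\hat x)\le\langle\nabla h(\hat x),\hat x\rangle\le|Y_0||\hat x|$, and

$$(\bar h-h)(\hat x)\ge|\hat x|^2/4-|Y_0|^2.$$

If $\Gamma\le1$, then $\sigma(\bar h-h)\le1$. By (4) and (S4),

$$a\big(\tfrac14\mathbb E|\hat x|^2-K^2\big)\le1+b(2\Lambda^2+K^2)+\int\Big(2\Lambda^2+\frac{(K+\Lambda)^2}{\alpha_r^2}\Big)d\omega^-(r).$$

Multiply by $\alpha^2$. We have $\alpha/\alpha_r\le1$, and $\alpha/\alpha_r\to0$ as $\alpha\to0$ for each $r>0$. By dominated convergence, the resulting bound on $\alpha^2\mathbb E|\hat x|^2$ tends to zero. Fix $\alpha$ so small that

$$\Gamma\le1\quad\Longrightarrow\quad\mathbb P(\alpha|\hat x|>\tau)\le\varepsilon/8.$$

This choice does not depend on $h_1,\dots,h_n$.

**Step 3: a gap $\Gamma\le\gamma$ implies (8).** Fix a Borel set $A$ and put $O=A^\varepsilon\cup\{|x|>\rho\}$. Define

$$h'=\max\Big(h,\ \sup\{\ell\text{ affine}:\ |\nabla\ell|\le\Lambda,\ \ell\le h+\lambda\mathbf 1_O\}\Big).$$

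The family of affine functions contains the tangent of $h$ at $0$, and its supremum is convex and $\Lambda$-Lipschitz. So $h'-h'(0)\in\mathcal K_\Lambda$ and $0\le h'-h\le\lambda\mathbf 1_O$. Since $\sigma$ annihilates constants, (5) applied to $(h'-h)/\lambda$ gives

$$\frac a\lambda\,\mu(h'-h)\le b\,p(O)+D+\frac\gamma\lambda. \tag{S7}$$

We bound the left side from below. Let

$$g(y)=\max_{|x|\le\rho+1}\big[\langle y,x\rangle-h(x)\big],$$

which is convex and $(\rho+1)$-Lipschitz. By Steps 1 and 2, with probability at least $1-3\varepsilon/8$,

$$|Y_0|\le\Lambda-1,\qquad\alpha|\hat x|\le\tau,\qquad\operatorname{diam}\partial_{2\lambda}g(Y_0)<\varepsilon.$$

Work on this event. Let $\ell$ be the tangent of $h$ at $\hat x$. Its slope $\xi=Y_0-\alpha\hat x$ satisfies $|\xi|\le\Lambda$ and $|\xi-Y_0|\le\tau$. The set $S=\{h\le\ell+\lambda\}$ is convex and contains $\hat x$.

Each $x\in S$ maximizes $\langle\xi,\cdot\rangle-h$ up to $\lambda$. If also $|x|\le\rho+1$, then

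$$g(Y_0)\le\langle Y_0,x\rangle-h(x)+\lambda+2\tau(\rho+1)=\langle Y_0,x\rangle-h(x)+2\lambda.$$

As $g(y')\ge\langle y',x\rangle-h(x)$ for all $y'$, it follows that $x\in\partial_{2\lambda}g(Y_0)$. So the part of $S$ in the ball of radius $\rho+1$ has diameter less than $\varepsilon$.

Now suppose $\hat x\in A$, and let $x\in S$ with $|x|\le\rho$. If $|x-\hat x|\ge\varepsilon$, the segment from $x$ to $\hat x$ contains a point of $S$ at distance $\varepsilon$ from $x$. That point lies in the ball of radius $\rho+1$, which contradicts the diameter bound. Hence $x\in A^\varepsilon$, and so $S\subset O$.

It follows that $\ell+\lambda\le h+\lambda\mathbf 1_O$ everywhere. Thus $h'(\hat x)\ge h(\hat x)+\lambda$, and

$$\mu(h'-h)\ge\lambda\big(\mu(A)-3\varepsilon/8\big).$$

Insert this into (S7). Since $bp(O)\le bp(A^\varepsilon)+a\varepsilon/8$ and $\gamma/\lambda\le a\varepsilon/2$, we obtain (8).

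**Step 4: a finite layer.** By (A) and (S4), $|\sigma|(1+|x|^4)$ is bounded in terms of $\omega,K,\Lambda,\alpha$. By Arzelà–Ascoli and quadratic growth, $\mathcal K_\Lambda$ is totally bounded in the norm $\sup_x|h(x)|/(1+|x|^4)$.

Its smooth members are dense in this norm. To see this, mollify at radius $\epsilon$, multiply by $\Lambda/(\Lambda+\epsilon)$ and subtract the value at $0$. So we can choose a finite smooth net $h_1,\dots,h_n$ such that, for all weights and all backbones satisfying (A),

$$\Gamma\le\frac\gamma2+\max_j\sigma(h_j-h_w)=\frac\gamma2+\max_{w'}\langle\nabla L(w),w-w'\rangle.$$

This fixes the layer. Let $\Gamma_k=\max_{w'}\langle\nabla L_k(w_k),w_k-w'\rangle$. By Step 3, (8) can fail at step $k$ only if $\Gamma_k>\gamma/2$.

**Step 5: SGD makes the gap small.** We follow the Moreau-envelope argument of Davis and Drusvyatskiy [15], allowing the loss to drift. With $M$ from (S6), put

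$$E_k(w)=\min_{w'}\big[L_k(w')+M|w'-w|^2\big],$$

where $w'$ ranges over the simplex. Let $\bar w_k$ be the minimizer for $w=w_k$, and put $d_k=|w_k-\bar w_k|$.

Since $L_k(w_k)\ge L_k(\bar w_k)+Md_k^2$, smoothness gives

$$\langle\nabla L_k(w_k),w_k-\bar w_k\rangle\ge Md_k^2/2.$$

Use $\bar w_k$ as a candidate in $E_k(w_{k+1})$. The projection is nonexpansive and $|E_{k+1}-E_k|\le M\delta$, so

$$\mathbb E_kE_{k+1}(w_{k+1})\le E_k(w_k)-\eta M^2d_k^2+\eta^2M^3+M\delta.$$

Summing and using $|E_k|\le M$, we get

$$\frac1N\sum_{k<N}\mathbb E\,d_k^2\le\frac{2}{M\eta N}+\frac{\delta}{M\eta}+M\eta\le3M\eta.$$

Optimality of $\bar w_k$ gives $\langle\nabla L_k(\bar w_k),\bar w_k-w'\rangle\le2\sqrt2Md_k$ for all $w'$, because the simplex has diameter $\sqrt2$. Also $|\nabla L_k(w_k)|\le M$ and $|\nabla L_k(w_k)-\nabla L_k(\bar w_k)|\le Md_k$. Hence

$$\Gamma_k\le(1+3\sqrt2)Md_k.$$

By Markov's inequality, the expected fraction of steps with $\Gamma_k>\gamma/2$ is at most $C\eta$. ∎

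### S6 Proof of Theorem 4

Take as the backbone one of the balanced networks constructed in S2. Their one-step laws $\mu$ are dense in $\mathcal M$. They satisfy (A), and each $Y_r$ has a positive density $\nu_r$, with $\nu_0=\mu$. Fix any layer. By Prop. 1,

$$S(w):=\langle\nabla L(w),w-e_0\rangle=\sigma(\varphi_w),$$

where $\sigma$ belongs to the whole model with weights $w$. We show that $S\ge0$, with equality only if the layer is the identity.

For fixed $Y$, let $X(Y,r)$ solve (6), and put $\Theta_r(Y)=\varphi_w(X(Y,r))$. By (S5),

$$\partial_r\Theta_r=-\langle\nabla\varphi_w(X),H^{-1}\nabla\varphi_w(X)\rangle\le0.$$

If $\nabla\varphi_w(X)=0$, then $X=Y$. Hence $\Theta_r(Y)$ is strictly decreasing in $r$ on the open set $Z=\{\nabla\varphi_w\ne0\}$. By (4),

$$S(w)=a\nu_0(\Theta_0)-bp(\Theta_1)+\int\nu_r(\Theta_r)\,d\omega.$$

The backbone is balanced, so $a\nu_0-bp+\int\nu_r\,d\omega$ is the zero measure. Subtract its integral against $\Theta_{r_*}$, which has quadratic growth. Since $d\omega\ge0$ before $r_*$ and $d\omega\le0$ after it,

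$$S(w)=a\nu_0(\Theta_0-\Theta_{r_*})+bp(\Theta_{r_*}-\Theta_1)+\int\nu_r\big(|\Theta_r-\Theta_{r_*}|\big)\,|d\omega|\ \ge0.$$

Suppose that $S(w)=0$ and $Z\ne\emptyset$. Every $\nu_r$ gives $Z$ positive mass. So $ar_*=0$, $b(1-r_*)=0$, and $d\omega$ is concentrated at $r_*$. Then $\omega=0$ almost everywhere, a contradiction. Thus $S(w)=0$ implies $\nabla\varphi_w\equiv0$, and so $\hat x=Y_0$.

Both $S(w)$ and $\Delta(w)=\mathbb E|\hat x-Y_0|^2$ are continuous on the compact simplex. For every $\epsilon>0$, there is therefore a constant $C_\epsilon$ with $\Delta\le\epsilon+C_\epsilon S$.

Finally, by (7) and (S6),

$$\mathbb E_k|w_{k+1}-e_0|^2\le|w_k-e_0|^2-2\eta S(w_k)+\eta^2M^2.$$

Summing gives

$$\frac1N\sum_{k<N}\mathbb E\,S(w_k)\le\frac1{\eta N}+\frac{\eta M^2}{2}\longrightarrow0.$$

Since $W_2^2(\mu^k,\mu)\le\Delta(w_k)$ and $\epsilon$ is arbitrary, the theorem follows. ∎
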